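\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[a4paper,margin=2.8cm]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{coroll}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{fact}{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\fD}{\mathfrak{D}}
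\DeclareMathOperator{\interior}{int}

\title{On Wilson's theorem and the dependence of\\ domains of attraction on the metric}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lin, Yao and Cao disproved Wilson's theorem for noncompact attractors with a flow that has different domains of attraction for two complete metrics. We determine how far this phenomenon goes. Fix a complete smooth vector field on a connected manifold of dimension at least two, and a closed invariant set without isolated points. We characterize the domains of attraction given by all the Riemannian metrics that make this set uniformly asymptotically stable. Each of these domains occurs for a complete metric with bounded curvature and positive injectivity radius. On $\R^n$, each occurs for the Euclidean metric after a real-analytic change of coordinates. Two examples show the extremes. For an orbit of a constant vector field, every connected invariant open neighborhood is a domain of attraction. For another flow, Wilson's conclusion fails for every metric that gives uniform asymptotic stability.
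\end{abstract}
\noindent\textbf{Keywords:} domain of attraction, noncompact attractor, uniform asymptotic stability, change of coordinates

\section{Introduction}
The \emph{domain of attraction} of a closed invariant set consists of the initial states whose distance to the set tends to zero along the flow. If the set is compact, it does not matter which distance is used, and the topology of the domain is well understood \cite{BS,MB}. Wilson \cite[Theorem 3.4]{W} asserted that the domain of attraction of any uniformly asymptotically stable submanifold is diffeomorphic to a tubular neighborhood. Lin, Yao and Cao \cite{LYC} proved this for compact submanifolds and gave two noncompact counterexamples. The first uses an incomplete metric. The second is a flow on a cylinder that carries two complete metrics. The attracting line has a contractible domain for the round metric, and a noncontractible one for a metric in which the width of the cylinder tends to zero at one end. They conclude that uniform asymptotic stability is a geometric notion and not a topological one.

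This example raises two questions. Which domains can a given flow have as the metric varies? And can one exclude the unexpected domains by asking for more than completeness, for instance by working in Euclidean space?

Several earlier results are close to these questions. For a fixed metric, Jongeneel \cite{J} characterizes when a closed attractor is a strong deformation retract of its domain. Hurley \cite{Hu} studies attractors on noncompact spaces that are defined by an absorbing set, and whose basin depends on that set. For compact sets, stability and uniform attraction have classical descriptions by prolongations \cite{AS}, \cite[Chapter V]{BS}. Gr\"une, Sontag and Wirth \cite{GSW} use changes of variables to turn asymptotic stability of an equilibrium into exponential stability. None of these works describes the domains of a fixed flow under all metrics. To our knowledge, the two domains in \cite{LYC} are the strongest earlier example of this dependence.

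\textit{Contributions}: We answer both questions. Throughout the paper, $\cM$ is a connected, second countable smooth manifold without boundary, of dimension $n\ge2$. We fix a complete smooth vector field $X$ on $\cM$ with flow $\varphi$, and a nonempty closed invariant set $\cS$ \emph{without isolated points}. For example, $\cS$ may be any properly embedded invariant submanifold of positive dimension. A Riemannian metric is called \emph{admissible} if it makes $\cS$ uniformly asymptotically stable (Definition \ref{def:uas}). The \emph{prolongational limit set} of $x\in\cM$ is
\[
J^+(x):=\{y\in\cM:\ \varphi^{t_k}(x_k)\to y\text{ for some }x_k\to x\text{ and }t_k\to+\infty\}.
\]
It does not depend on a metric, and it may be empty.

\begin{theorem}\label{thm:main}
Under the assumptions above, the following are equivalent for a set $\cD\subseteq\cM$.
\begin{enumerate}[label=(\roman*)]
\item $\cD$ is the domain of attraction of $\cS$ for some admissible metric, complete or not.
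\item $\cD$ is an invariant open neighborhood of $\cS$, every component of $\cD$ meets $\cS$, and $J^+(x)\subseteq\cS$ for all $x\in\cD$.
\item $\cD$ is the domain of attraction of $\cS$ for a complete admissible metric with sectional curvature in $[-1,1]$ and positive injectivity radius.
\end{enumerate}
If $\cM=\R^n$, they are also equivalent to the following.
\begin{enumerate}[label=(\roman*),start=4]
\item There is a real-analytic diffeomorphism $\Psi$ of $\R^n$ such that, in the Euclidean distance, $\Psi(\cS)$ is uniformly asymptotically stable for $\Psi_*X$ with domain of attraction $\Psi(\cD)$.
\end{enumerate}
If (ii) holds with $\cD=\cM$, then the metric in (iii) and the coordinates in (iv) can be chosen to give uniform global asymptotic stability.
\end{theorem}

Thus neither the incompleteness in the first example of \cite{LYC} nor the narrowing end in the second is needed. The theorem also identifies the coordinate-free content of a standard notion of control theory \cite{LSW}: the set $\cS\subseteq\R^n$ is uniformly globally asymptotically stable in some global coordinates if and only if it contains every $J^+(x)$.

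Let $\fD$ be the family of sets described in Theorem \ref{thm:main}. Let $\mathcal R$ be the interior of $\{x:J^+(x)\subseteq\cS\}$, and let $\omega(x)$ be the $\omega$-limit set of $x$ in $\cM$.

\begin{coroll}\label{cor:family}
An admissible metric exists if and only if $\cS\subseteq\mathcal R$. In that case:
\begin{enumerate}[label=(\alph*)]
\item $\fD$ has a largest member $\cD_{\max}$, the union of the components of $\mathcal R$ that meet $\cS$.
\item The intersection of all members of $\fD$ is $\cS\cup\{x:\omega(x)\cap\cS\neq\emptyset\}$.
\item All admissible metrics give the same domain if and only if $\omega(x)\ne\emptyset$ for every $x\in\cD_{\max}\setminus\cS$.
\item If $n\ge3$ and $\fD$ has more than one member, then for some $\cD\in\fD$ the inclusion $\cS\to\cD$ is not a homotopy equivalence. In particular, this $\cD$ is not a tubular neighborhood of $\cS$.
\end{enumerate}
\end{coroll}

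Section \ref{sec:pre} constructs a Lyapunov function and a metric adapted to it. Section \ref{sec:proof} proves Theorem \ref{thm:main} and Corollary \ref{cor:family}. Section \ref{sec:ex} presents the two extreme examples, and Section \ref{sec:con} concludes.

\section{Preparatory results}\label{sec:pre}
Invariance always means invariance under $\varphi^t$ for all $t\in\R$. We write $x_k\to\infty$ if the sequence eventually leaves every compact set. For a Riemannian metric $g$ with distance $d_g$, put $\cN_\epsilon:=\{x:d_g(x,\cS)<\epsilon\}$.

\begin{defn}[Uniform asymptotic stability]\label{def:uas}
The set $\cS$ is \emph{uniformly asymptotically stable} for $g$ if
\begin{enumerate}[label=(\alph*)]
\item for every $\epsilon>0$ there is $\epsilon'>0$ with $\varphi^t(\cN_{\epsilon'})\subseteq\cN_\epsilon$ for all $t\ge0$;
\item there is $\epsilon_0>0$ such that, for every $\epsilon>0$, we have $\varphi^t(\cN_{\epsilon_0})\subseteq\cN_\epsilon$ for all large $t$.
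\end{enumerate}
Its domain of attraction is $\{x:d_g(\varphi^t(x),\cS)\to0\text{ as }t\to+\infty\}$. It is \emph{uniformly globally asymptotically stable} if there is a function $\beta$ of class $\mathcal{KL}$ with $d_g(\varphi^t(x),\cS)\le\beta(d_g(x,\cS),t)$ for all $x\in\cM$ and $t\ge0$.
\end{defn}

We use three standard facts.

\begin{fact}[{\cite[Section 4]{CGT}}]\label{f:inj}
A complete Riemannian manifold with bounded sectional curvature, whose unit balls have volumes bounded below by a positive constant, has positive injectivity radius.
\end{fact}

\begin{fact}[\cite{MV}]\label{f:trans}
Every permutation of a finite subset of a connected manifold of dimension at least two extends to a compactly supported diffeomorphism.
\end{fact}

\begin{fact}[{Whitney; see \cite[Chapter 2]{Hi}}]\label{f:an}
In the strong $C^1$ topology on maps $\R^n\to\R^n$, real-analytic maps are dense and diffeomorphisms form an open set.
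\end{fact}

The first lemma is a converse Lyapunov theorem that involves no metric. We integrate along trajectories, as in Massera's method \cite{Ma}. The resulting product structure is an instance of the parallelizability of dispersive flows \cite{AD}.

\begin{lemma}\label{lem:f}
Let $\cD$ satisfy condition (ii) of Theorem \ref{thm:main}. There is a continuous function $f:\cM\to[-\infty,+\infty]$ with the following properties.
\begin{enumerate}[label=(\alph*)]
\item $f^{-1}(+\infty)=\cS$ and $f^{-1}(-\infty)=\cM\setminus\cD$. On $\cD\setminus\cS$, the function $f$ is smooth and $Xf\ge1$.
\item The orbit of each $x\in\cD\setminus\cS$ meets the hypersurface $\cL:=f^{-1}(0)$ in exactly one point $\pi(x)$, and $(\pi,f):\cD\setminus\cS\to\cL\times\R$ is a diffeomorphism.
\item For each $c\in\R$, every point of $\{f>c\}$ is joined to $\cS$ by a path in $\{f>c\}$.
\end{enumerate}
\end{lemma}

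\begin{proof}
Let $\zeta\ge0$ be a smooth function with zero set $\cS$. Let $b_1,b_2,\dots$ be nonnegative smooth functions with compact supports in $\cD$, such that the sets $\{b_i>0\}$ cover $\cD$. For $x\notin\cS$ put
\[
u_i(x):=\int_0^\infty e^s\,\frac{b_i}{\zeta}\big(\varphi^{-s}(x)\big)\,ds .
\]
If $\cK\subseteq\cM\setminus\cS$ is compact, then $\varphi^{-s}(\cK)$ misses the support of $b_i$ for all large $s$. Otherwise compactness would give a point $z$ of this support such that $J^+(z)$ meets $\cK$, contrary to (ii). Hence $u_i$ is finite and smooth on $\cM\setminus\cS$. There it satisfies $Xu_i=u_i+b_i/\zeta\ge u_i$. It vanishes outside $\cD$ and is positive where $b_i>0$.

Suppose that $x\to p\in\cS$ and $b_i(p)>0$. For $s$ in a short interval $[0,s_0]$, the numerator $b_i(\varphi^{-s}(x))$ stays away from zero. The denominator tends to zero uniformly, since $\cS$ is invariant. Thus $u_i(x)\to+\infty$.

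Choose $c_i>0$ so small that $u:=\sum_ic_iu_i$ converges with all derivatives, locally uniformly on $\cM\setminus\cS$. Put $f:=\log u$ off $\cS$ and $f:=+\infty$ on $\cS$. This function is continuous and satisfies (a).

Since $Xf\geq 1$, the map $t\mapsto f(\varphi^t(x))$ is a diffeomorphism of $\R$ for each $x\in\cD\setminus\cS$. Together with the implicit function theorem, this gives (b).

For (c), join the given point $x$ to $\cS$ by a path in $\cD$. The function $f$ is bounded below on this path, so $\varphi^T$ carries the path into $\{f>c\}$ for large $T$. The orbit segment from $x$ to $\varphi^T(x)$ also lies in $\{f>c\}$.
\end{proof}

We fix such $\cD$, $f$, $\cL$ and $\pi$ for the rest of this section. The next lemma provides a region in which points can be moved along orbits without affecting smoothness at $\cS$ or at $\partial\cD$.

\begin{lemma}\label{lem:lambda}
There is a smooth proper function $\lambda:\cL\to[2,\infty)$ such that
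\[
\cE:=\{x\in\cD\setminus\cS:\ |f(x)|\le\lambda(\pi(x))\}
\]
is closed in $\cM$.
\end{lemma}

\begin{proof}
Exhaust $\cM$ by compact sets $\cK_m\subseteq\interior\cK_{m+1}$, $m\ge1$. The sets $\mathcal C_m:=\pi(\cK_m\cap\{|f|\le m+3\})$ are compact and increasing, and their interiors in $\cL$ cover $\cL$. Choose compactly supported smooth functions $\chi_m:\cL\to[0,1]$ equal to $1$ on $\mathcal C_m$, and put $\lambda:=2+\sum_m(1-\chi_m)$. Then $\lambda$ is smooth and proper, and $\lambda\le m+1$ on $\mathcal C_m$.

If $x\in\cK_i$ and $m+2\le|f(x)|\le m+3$ for some $m\ge i$, then $\lambda(\pi(x))\le m+1$, so $x\notin\cE$. Hence $\cE\cap\cK_i$ is a closed subset of the compact set $\cK_i\cap\{|f|\le i+2\}$, for every $i$.
\end{proof}

Next we enlarge the closed band $\cA:=\{|f|\le1\}$ until $|df|$ is small and varies slowly on it. Enlarging a metric conformally to obtain bounded geometry is an idea of Greene \cite{G}, developed by M\"uller and Nardmann \cite{MN}. We need additional estimates, and also a flat version.

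\begin{lemma}\label{lem:metric}
Let $\eta:\cA\to(0,\infty)$ be continuous. There is a complete metric $g$ on $\cM$, with sectional curvature in $[-1,1]$ and positive injectivity radius, such that $\delta:=|df|_g$ satisfies
\begin{equation}\label{eq:delta}
\delta\le\eta,\qquad |d\delta|_g\le\eta\delta,\qquad |X\delta|\le\eta\qquad\text{on }\cA .
\end{equation}
If $\cM=\R^n$, one can take for $g$ the pull-back of the Euclidean metric by a smooth diffeomorphism $\psi$ of $\R^n$.
\end{lemma}

\begin{proof}
\emph{The general case.} Fix a complete metric $g_0$, and indicate quantities computed with it by the index $0$. For any continuous $\epsilon:\cM\to(0,1/2]$ there is a smooth $\sigma>0$ with
\[
\sigma+|d\sigma|_0+|\nabla_0^2\sigma|_0\le\epsilon .
\]
Indeed, a locally finite sum of small multiples of bump functions will do. The metric $g:=\sigma^{-2}g_0\ge g_0$ is complete. With $a:=|df|_0>0$ we have
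\[
\delta=\sigma a,\qquad |d\delta|_g=\delta\,|d(\sigma a)|_0/a .
\]
The curvature of the plane spanned by $g_0$-orthonormal vectors $e_1,e_2$ is
\[
\sigma^2\sec_0(e_1,e_2)+\sigma\big(\nabla_0^2\sigma(e_1,e_1)+\nabla_0^2\sigma(e_2,e_2)\big)-|d\sigma|_0^2 .
\]
Since $\cA$ is closed, both \eqref{eq:delta} and the curvature bound hold if the function $\epsilon$ is small enough.

We may also require that every $g_0$-ball with center $x$ and radius at most $\epsilon(x)$ has at least half the Euclidean volume. On the $g_0$-ball of radius $\sigma(x)/2$ about $x$, we have $3/4\le\sigma/\sigma(x)\le5/4$. So this ball lies in the unit $g$-ball about $x$, and its $g$-volume is at least a positive constant depending only on $n$. Fact \ref{f:inj} applies.

\emph{The Euclidean case.} Write $r=|x|$. Let $\sigma:[0,\infty)\to(0,\infty)$ be smooth, nonincreasing and constant on $[0,1]$, and put
\[
\kappa:=\sigma+(2+r)(|\sigma'|+|\sigma''|).
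\]
We can make $\kappa$ smaller than any given positive continuous function of $r$. To do so, take $\sigma=\sum_{j\ge1}c_j\chi_j$, where $\chi_j$ is a nonincreasing cutoff equal to $1$ on $[0,j]$ and to $0$ on $[j+1,\infty)$, and the $c_j>0$ are small enough.

The map $\psi(x):=x/\sigma(r)$ is a diffeomorphism of $\R^n$. For the pull-back metric $g$ and any function $v$, we have $|dv|_g=|P\nabla v|$. Here $\nabla$ is the Euclidean gradient,
\[
P=\alpha\Pi+\sigma(I-\Pi),\qquad \alpha:=\frac{\sigma^2}{\sigma-r\sigma'},
\]
and $\Pi$ is the orthogonal projection onto $\R x$. For $r\le1$ this reads $P=\sigma I$. Since $\sigma'\le0$,
\[
0<\alpha\le\sigma\le\kappa,\qquad \sigma^2/\alpha=\sigma-r\sigma'\le\kappa,\qquad |\alpha'|\le2|\sigma'|+r|\sigma''|\le\kappa .
\]
Thus $\|\partial_rP\|\le\kappa$. For a unit vector $e\perp x$ we have $\|\partial_eP\|=|\alpha-\sigma|/r\le\sigma$. With $a:=|\nabla f|$ and $b:=\|\nabla^2f\|$, it follows that on $\cA$
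\[
\alpha a\le\delta\le\kappa a,\qquad |\partial_r\delta|\le\kappa(a+b),\qquad|\partial_e\delta|\le\sigma(a+b).
\]
At the origin the last bound holds for every unit vector $e$. Consequently $|X\delta|\le2\kappa(a+b)|X|$, and
\[
|d\delta|_g\le(\alpha\kappa+\sigma^2)(a+b)\le2\alpha\kappa(a+b)\le2\kappa(1+b/a)\,\delta .
\]
The intersection of $\cA$ with each closed ball is compact. Hence \eqref{eq:delta} holds if the function $\kappa$ is small enough.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}
Clearly each of (iii) and (iv) implies (i). We begin with the other easy implication.

\begin{prop}\label{prop:nec}
Condition (i) implies condition (ii).
\end{prop}

\begin{proof}
Take $\epsilon_0$ from Definition \ref{def:uas}. Then $\cD=\bigcup_{t\in\R}\varphi^t(\cN_{\epsilon_0})$, which is an invariant open neighborhood of $\cS$. Each point of $\cD$ flows into $\cN_{\epsilon_0}$. Each point of $\cN_{\epsilon_0}$ is joined to $\cS$ by a path of length less than $\epsilon_0$, and such a path stays in $\cN_{\epsilon_0}$. So every component of $\cD$ meets $\cS$.

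If $x\in\cD$, some $\varphi^T$ maps a neighborhood of $x$ into $\cN_{\epsilon_0}$. Hence $d_g(\varphi^{t_k}(x_k),\cS)\to0$ whenever $x_k\to x$ and $t_k\to+\infty$. Since $\cS$ is closed, $J^+(x)\subseteq\cS$.
\end{proof}

From now on assume (ii), and take $f$ and $\lambda$ from Lemmas \ref{lem:f} and \ref{lem:lambda}. The continuous function $V:=e^{-f}:\cM\to[0,\infty]$ vanishes exactly on $\cS$, is finite exactly on $\cD$, and satisfies
\begin{equation}\label{eq:V}
V(\varphi^t(x))\le e^{-t}V(x)\qquad(t\ge0).
\end{equation}
We want a metric for which the distance to $\cS$ is comparable to $V$ at infinity. The strategy is to replace $\cS$ by a thick open neighborhood $\cB$ whose distance function we can estimate. A first diffeomorphism moves the level sets of $V$ to the correct distances from $\cB$. A second one, supported in $\cB$, spreads $\cS$ out until it is asymptotically dense in $\cB$.

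On $\cA$ put $\Lambda:=e^{\lambda\circ\pi}$, and let $g$ be the metric of Lemma \ref{lem:metric} for $\eta:=1/(2\Lambda)$. Define
\[
w:=f/\delta\ \text{ on }\cA,\qquad w:=+\infty\ \text{ on }\{f>1\},\qquad w:=-\infty\ \text{ on }\{f<-1\}.
\]
Let $\nu$ be the unit vector field in the direction of the $g$-gradient of $f$. On $\cA$ we have $dw=(df-w\,d\delta)/\delta$. So \eqref{eq:delta} and $Xf\ge1$ give
\begin{gather}
Xw>0,\qquad |dw|_g\le2,\qquad dw(\nu)\ge\tfrac12\qquad\text{on }\{x\in\cA:|w|\le\Lambda\},\label{eq:w}\\
\pm w\ge2\Lambda\qquad\text{on }\{f=\pm1\}.\label{eq:edge}
\end{gather}
It follows that, for $\ell\in\cL$ and $|s|<e^{\lambda(\ell)}$, the orbit of $\ell$ has exactly one point with $w=s$. We have $w<s$ before this point and $w>s$ after it. Let $\gamma(\ell,s)\in(-1,1)$ be the value of $f$ there. By the implicit function theorem, $\gamma$ is smooth and $\partial_s\gamma>0$. Put
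\[
\cB:=\{w>1\},\qquad q:=\max\{1-w,0\}:\cM\to[0,\infty].
\]
The set $\cB$ is open and forward invariant, $q$ vanishes on it, and $\{f\ge1\}\subseteq\cB\subseteq\{f>-1\}$.

\begin{prop}\label{prop:dist}
If $z_k\to\infty$ and $q(z_k)\to s\in[0,\infty]$, then
\[
s/2\le\liminf d_g(z_k,\cB)\le\limsup d_g(z_k,\cB)\le2s .
\]
\end{prop}

\begin{proof}
Fix $T\ge2$. The set $\cA_T:=\{x\in\cA:\Lambda\le T\}$ is compact because $\lambda$ is proper. Since $g$ is complete, for large $k$ all curves of length at most $2T$ that start at $z_k$ avoid $\cA_T$.

Outside $\cA_T$, the function $\min\{q,T\}$ is continuous by \eqref{eq:edge}. Where its value lies in $(0,T)$, it is smooth and its gradient has norm at most $2$ by \eqref{eq:w}. So along a curve avoiding $\cA_T$ it changes by at most twice the length. This gives $d_g(z_k,\cB)\ge\frac12\min\{q(z_k),T\}$ for large $k$. As $T$ is arbitrary, the lower bound follows.

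For the upper bound assume $s<\infty$ and take $T=s+2$. Let $k$ be large and $z_k\notin\cB$, so that $1-T<w(z_k)\le1$. Follow the integral curve of $\nu$ from $z_k$, for time at most $2T$ and as long as $w\le2$. By \eqref{eq:w}, $w$ increases at rate at least $1/2$. The curve cannot leave $\cA$, by \eqref{eq:edge}, and it cannot escape to infinity, by completeness. Hence $d_g(z_k,\cB)\le2q(z_k)$.
\end{proof}

\begin{prop}\label{prop:h}
There is a diffeomorphism $h$ of $\cM$ that fixes $\cS$ pointwise, such that $q(h(x_k))\to s$ whenever $x_k\to\infty$ and $V(x_k)\to s\in[0,\infty]$.
\end{prop}

\begin{proof}
Use the coordinates $(\ell,c)=(\pi,f)$ on $\cD\setminus\cS$. Let $\chi_0$ be a nondecreasing smooth function equal to $0$ on $(-\infty,0]$ and to $1$ on $[1/2,\infty)$. Put $\chi:=\chi_0(|c|-\lambda(\ell)+1)$ and
\[
h(\ell,c):=(\ell,\theta(\ell,c)),\qquad\theta(\ell,c):=(1-\chi)\,\gamma(\ell,1-e^{-c})+\chi c .
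\]
Where $\chi\neq1$ we have $|c|<\lambda(\ell)$, so $|1-e^{-c}|<e^{\lambda(\ell)}$ and $\gamma$ is defined. Also $\chi=0$ near $c=0$, so $\theta$ is smooth. Where $\partial_c\chi\ne0$ we have $|c|\ge1>|\gamma|$, so $(c-\gamma)\,\partial_c\chi\ge0$. Therefore $\partial_c\theta>0$. Finally, $\theta=c$ for $|c|\ge\lambda(\ell)$.

Thus $h$ is a diffeomorphism of $\cD\setminus\cS$ that equals the identity outside $\cE$. Since $\cE$ is closed in $\cM$, it extends by the identity to a diffeomorphism of $\cM$. By construction,
\begin{equation}\label{eq:qh}
q\circ h=V\qquad\text{where }|f|\le\lambda\circ\pi-1 .
\end{equation}

Suppose that $0<s<\infty$. Then $f(x_k)$ is eventually bounded, so $\pi(x_k)\to\infty$ in $\cL$. Hence $\lambda(\pi(x_k))\to\infty$, and \eqref{eq:qh} applies to $x_k$ for large $k$.

Suppose that $s=0$, and fix $T\ge1$. For large $k$ we have $f(x_k)\ge T+1$. If $x_k\in\cS$ or $\lambda(\pi(x_k))\le T+1$, then $h(x_k)=x_k$ and $q(h(x_k))=0$. Otherwise $h(x_k)$ comes after the point $h(\pi(x_k),T)$ on its orbit. At that point $w=1-e^{-T}$ by \eqref{eq:qh}, so $q(h(x_k))\le e^{-T}$. Hence $q(h(x_k))\to0$.

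If $s=\infty$, then $f(x_k)\le-T-1$ for large $k$. In the same way, either $h(x_k)=x_k$ and $q(h(x_k))=\infty$, or $h(x_k)$ comes before $h(\pi(x_k),-T)$ and $q(h(x_k))\ge e^T$.
\end{proof}

To spread $\cS$ over $\cB$, we must join distant points of $\cB$ to $\cS$ by paths that remain distant. Condition (ii) does not mention such paths, but it provides them.

\begin{prop}\label{prop:ends}
For every compact $\cK\subseteq\cM$, the union $\cZ$ of the components of $\cB\setminus\cK$ that miss $\cS$ is relatively compact in $\cM$.
\end{prop}

\begin{proof}
Let $\mathcal G$ be the union of the other components of $\cB\setminus\cK$. Both $\cZ$ and $\mathcal G$ are open. Let $\cK'$ be a compact set with $\cK\subseteq\interior\cK'$. The compact set $\partial\cK'\setminus\mathcal G$ misses $\cS$, so $f\le c$ on it for some $c\ge1$. Consider the open set
\[
\cZ':=(\cZ\setminus\cK')\cap\{f>c\}.
\]
It is also closed in $\{f>c\}$. Indeed, a limit point $y$ with $f(y)>c$ lies in $\cB\setminus\interior\cK'$ and not in $\mathcal G$. So $y\in\cZ$, and $y\notin\partial\cK'$ by the choice of $c$. As $\cZ'$ misses $\cS$, Lemma \ref{lem:f}(c) shows that it is empty.

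Now let $x\in\cZ\setminus\cK'$. Then $-1<f(x)\le c$. The orbit segment from $x$ to the level $f=c+1$ lies in $\cB$. It must meet $\cK'$, since otherwise it would end in $\cZ'$. Thus $\pi(x)$ belongs to the compact set $\pi(\cK'\cap\{|f|\le c+1\})$. By Lemma \ref{lem:f}(b), $\cZ\setminus\cK'$ is relatively compact, and hence so is $\cZ$.
\end{proof}

The next step is where we use that $n\ge2$ and that $\cS$ has no isolated points.

\begin{prop}\label{prop:Phi}
There is a diffeomorphism $\Phi$ of $\cM$, equal to the identity outside $\cB$, such that $d_g(z_k,\Phi(\cS))\to0$ whenever $z_k\in\cB$ and $z_k\to\infty$.
\end{prop}

\begin{proof}
Take a compact exhaustion of $\cM$. In the part of $\cB$ between its $m$th and $(m+1)$st members, choose a finite $1/m$-net. The union $\{y_i\}\subseteq\cB$ of these nets has finitely many points in each compact set. It suffices to find $\Phi$ with $y_i\in\Phi(\cS)$ for all $i$.

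Each $y_i$ is joined to $\cS$ inside $\cB$: follow its orbit into $\{f>1\}$ and use Lemma \ref{lem:f}(c). By Proposition \ref{prop:ends}, for each compact $\cK$ all but finitely many $y_i$ are joined to $\cS$ inside $\cB\setminus\cK$. We can therefore choose paths $P_i$ in $\cB$ from $y_i$ to $\cS$ such that each compact set meets only finitely many of them.

Put $\cK_{-1}=\cK_0=\emptyset$. Choose compact sets $\cK_1,\cK_2,\dots$ covering $\cM$, such that $\interior\cK_{m+1}$ contains $\cK_m$ and every $P_i$ that meets $\cK_m$. For $m\ge0$ let
\[
I_m:=\{i:y_i\in\cK_{m+1}\setminus\cK_m\},\qquad\cO_m:=\cB\cap(\interior\cK_{m+2}\setminus\cK_{m-1}).
\]
The set $I_m$ is finite, and $P_i\subseteq\cO_m$ for $i\in I_m$. So the component of $\cO_m$ containing $y_i$ meets $\cS$. It does so in an infinite set, because $\cS$ has no isolated points. Choose $s_i\in\cS$ in this component, in such a way that all the points $s_i$ and $y_j$ are distinct. Each $\cO_m$ contains only finitely many of these marked points.

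By Fact \ref{f:trans}, applied to components of $\cO_m$, there is a diffeomorphism $\Phi_m$ with compact support in $\cO_m$ that exchanges $s_i$ and $y_i$ for $i\in I_m$ and fixes the other marked points. The family $\{\cO_m\}$ is locally finite, and $\cO_m\cap\cO_{m'}=\emptyset$ if $|m-m'|\ge3$. Hence the $\Phi_m$ with $m$ in one residue class modulo $3$ combine to a diffeomorphism of $\cM$. The composition $\Phi$ of these three diffeomorphisms sends every $s_i$ to $y_i$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
It remains to deduce (iii), (iv) and the last assertion from (ii). Put $H:=\Phi\circ h$ and $g':=H^*g$. The metric $g'$ is isometric to $g$, so it has the geometric properties required in (iii). Moreover,
\[
\rho(x):=d_{g'}(x,\cS)=d_g(H(x),\Phi(\cS)).
\]
We claim that
\begin{equation}\label{eq:key}
x_k\to\infty,\quad V(x_k)\to s\in[0,\infty]\quad\Longrightarrow\quad s/2\le\liminf\rho(x_k)\le\limsup\rho(x_k)\le2s .
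\end{equation}
Indeed, $q\circ\Phi=q$, since $\Phi$ preserves $\cB$ and fixes its complement. So $z_k:=H(x_k)\to\infty$ satisfies $q(z_k)\to s$ by Proposition \ref{prop:h}, and Proposition \ref{prop:dist} applies. The lower bound follows from $\Phi(\cS)\subseteq\cB$. If $s<\infty$, choose $z_k'\in\cB$ with $d_g(z_k,z_k')\le d_g(z_k,\cB)+1/k$. Then $z'_k\to\infty$ by completeness, and Proposition \ref{prop:Phi} gives the upper bound.

For an arbitrary sequence in $\cM$, we now have $V(x_k)\to0$ if and only if $\rho(x_k)\to0$. It is enough to check this when the sequence converges in $\cM$, and when it tends to infinity with $V(x_k)$ convergent in $[0,\infty]$. In the first case both statements say that the limit lies in $\cS$. The second case follows from \eqref{eq:key}.

Consequently, each $\epsilon$-neighborhood of $\cS$ for $g'$ contains a set $\{V<r\}$ with $r>0$, and conversely. By \eqref{eq:V}, $g'$ is admissible, and its domain of attraction is $\{x:V(\varphi^t(x))\to0\}=\cD$. This proves (iii).

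If $\cD=\cM$, then $V$ is finite. Each of the statements $V(x_k)\to\infty$ and $\rho(x_k)\to\infty$ then forces $x_k\to\infty$, so they are equivalent by \eqref{eq:key}. Together with the previous equivalence, this gives functions $\alpha_1,\alpha_2$ of class $\mathcal K_\infty$ with $\alpha_1(\rho)\le V\le\alpha_2(\rho)$. The global estimate holds with $\beta(r,t)=\alpha_1^{-1}(e^{-t}\alpha_2(r))$.

Finally, let $\cM=\R^n$ and use the flat metric of Lemma \ref{lem:metric}. Then $g'$ is the pull-back of the Euclidean metric by $\Psi_0:=\psi\circ H$. By Fact \ref{f:an}, there is a real-analytic diffeomorphism $\Psi$ with $|\Psi-\Psi_0|\to0$ at infinity. Let $x_k\to\infty$, and compare the Euclidean distances from $\Psi_0(x_k)$ to $\Psi_0(\cS)$ and from $\Psi(x_k)$ to $\Psi(\cS)$. If either is bounded, the corresponding nearest points tend to infinity, so the other exceeds it by at most $o(1)$. Thus \eqref{eq:key} also holds for the pull-back by $\Psi$. The preceding three paragraphs used only \eqref{eq:V} and \eqref{eq:key}, so they prove (iv) and its global version.
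\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:family}]
Since $J^+(\varphi^t(x))=J^+(x)$, the set $\mathcal R$ and its components are invariant. The first assertion and (a) now follow from Theorem \ref{thm:main}.

If $\omega(x)$ meets $\cS$, then $x$ belongs to every invariant open neighborhood of $\cS$. Conversely, let $x\in\cD_{\max}\setminus\cS$ and $\omega(x)\cap\cS=\emptyset$. Since $\omega(x)\subseteq J^+(x)\subseteq\cS$, this means that $\omega(x)=\emptyset$. The orbit $\cO$ of $x$ also has no limit point $y\in\cD_{\max}$ as $t\to-\infty$, for this would give $x\in J^+(y)\subseteq\cS$. So $\cO$ is closed in $\cD_{\max}$. The union of the components of $\cD_{\max}\setminus\cO$ that meet $\cS$ satisfies (ii) and omits $x$. This proves (b) and (c).

In the situation of (d), such an orbit $\cO$ exists by (c). Apply Lemma \ref{lem:f} to $\cD_{\max}$, so that $\cO=\{\ell\}\times\R$ in $\cL\times\R$. This line has codimension $n-1\ge2$, so its removal disconnects no component. Hence $\cD':=\cD_{\max}\setminus\cO$ belongs to $\fD$. Excision of $\cS$ gives
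\[
H_{n-1}(\cD_{\max},\cD')\cong H_{n-1}(\cL,\cL\setminus\{\ell\})\cong\mathbb Z .
\]
Therefore the inclusions of $\cS$ into $\cD'$ and into $\cD_{\max}$ cannot both be homotopy equivalences.
\end{proof}

\begin{remark}
The theorem controls the geometry of $\cM$, but not how $\cS$ sits in it. Some such loss is unavoidable. Suppose that $\cS$ is a submanifold and that some $\cN_\epsilon$ lies in a tubular neighborhood contained in $\cD$. Then every compact subset of $\cD$ flows into this tubular neighborhood. So the relative homotopy groups of $(\cD,\cS)$ vanish, and $\cS\to\cD$ is a homotopy equivalence. Compare \cite[Section 4.1]{LYC} and \cite{J}.
\end{remark}

\section{Two examples}\label{sec:ex}
The flow on the cylinder in \cite{LYC} has one metric for which Wilson's conclusion holds and one for which it fails. We strengthen this in two opposite directions, both in Euclidean space.

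\subsection{Every connected invariant open neighborhood is a domain}

\begin{example}\label{ex:const}
Let $X=\partial/\partial x_1$ on $\R^n=\R\times\R^{n-1}$, and let $\cS=\R\times\{0\}$. All the sets $J^+(x)$ are empty. By Theorem \ref{thm:main},
\[
\fD=\{\R\times\cW:\ \cW\subseteq\R^{n-1}\text{ is open and connected, and }0\in\cW\}.
\]
So for each such $\cW$ there is a real-analytic vector field on Euclidean $\R^n$, analytically conjugate to a constant one, with a uniformly asymptotically stable line whose domain is diffeomorphic to $\R\times\cW$. A tubular neighborhood of that line is diffeomorphic to $\R^n$.

Taking regular neighborhoods for $\cW$, we obtain the homotopy type of every connected finite polyhedron in $\R^{n-1}$. For $n\ge4$ this one flow has \emph{continuum many} domains that are pairwise not homotopy equivalent. Indeed, for each nonempty set $P$ of primes there is a solenoid $\Sigma_P\subseteq\R^3\setminus\{0\}$ with first \v Cech cohomology group $\mathbb Z[1/p:p\in P]$. By Alexander duality, $\cW=(\R^3\setminus\Sigma_P)\times\R^{n-4}$ is connected and has this group as its first homology. The group determines $P$.

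The attractor can be varied just as freely. For every nonempty closed set $\cS_0\subseteq\R^{n-1}$, the set $\R\times\cS_0$ is uniformly globally asymptotically stable for the same flow in suitable analytic coordinates.
\end{example}

\begin{remark}
Exponential stability in the original coordinates does not remove the dependence. Consider $\dot x=Ax$ on $\R^n$ and an invariant subspace $\cS$ with $0<\dim\cS<n$, such that $A$ induces a Hurwitz operator on $\R^n/\cS$. Then $\cD_{\max}=\R^n$. By the Jordan form, every forward orbit is either bounded or tends to infinity, and the initial states of bounded forward orbits form a subspace. Two proper subspaces do not cover $\R^n$. So, by Corollary \ref{cor:family}(c), the domain of $\cS$ is the same for all admissible metrics if and only if $e^{tA}$ is bounded for $t\ge0$.
\end{remark}

\subsection{No admissible metric gives a tubular neighborhood}
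One might hope that Wilson's conclusion always holds for at least one admissible metric. It does not. As in the first counterexample of \cite{LYC}, we remove a point from a compact attractor, but now the attractor is a periodic orbit.

\begin{example}
On the unit sphere $\mathbb S^3\subseteq\mathbb C^2$, let $Y$ be the vector field
\[
\dot z_1=(i+|z_2|^2)z_1,\qquad\dot z_2=-|z_1|^2z_2 .
\]
The circle $\Gamma=\{z_2=0\}$ is a periodic orbit, and the circle $\Gamma'=\{z_1=0\}$ consists of equilibria. The function $m=|z_2|^2$ satisfies $Ym=-2m(1-m)$, and $\arg z_1$ grows at unit speed. So every orbit outside $\Gamma'$ has $\omega$-limit set $\Gamma$.

Let $p=(1,0)$ and $X:=(1-\operatorname{Re}z_1)Y$. The factor vanishes only at $p$. Hence $X$ is complete on $\cM:=\mathbb S^3\setminus\{p\}\cong\R^3$, and it has the same oriented orbits as $Y$ outside $\Gamma$. The set $\cS:=\Gamma\setminus\{p\}$ is a properly embedded invariant line.

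Let $x\in\cM\setminus\Gamma'$ and $\epsilon>0$. Then $m(\varphi^T(x))<\epsilon$ for some $T$. The same inequality holds for nearby points at all later times, because $Xm\le0$. So $m\le\epsilon$ on $J^+(x)$, and therefore $J^+(x)\subseteq\cS$. On the other hand, $x\in J^+(x)$ for $x\in\Gamma'$. Thus $\cD_{\max}=\cM\setminus\Gamma'$. Every $x\in\cD_{\max}\setminus\cS$ has $\omega(x)=\cS\ne\emptyset$, so Corollary \ref{cor:family}(c) gives
\[
\fD=\{\cM\setminus\Gamma'\}.
\]
By Theorem \ref{thm:main}, the line $\cS$ is uniformly asymptotically stable for the Euclidean metric in suitable coordinates on $\R^3$. Yet for \emph{every} admissible metric, its domain is the complement of a circle in $\R^3$. This set is not contractible, so it is not homeomorphic to a tubular neighborhood of $\cS$.
\end{example}

\section{Conclusion}\label{sec:con}
For a complete smooth flow on a connected manifold of dimension at least two, and a closed invariant set without isolated points, we have found all the domains of attraction given by metrics that make the set uniformly asymptotically stable. They are the invariant open neighborhoods whose components meet the set and whose prolongational limit sets lie in it. Requiring completeness, bounded curvature and positive injectivity radius, or flatness on $\R^n$, removes none of them. Hence these hypotheses on the ambient metric cannot replace the compactness assumption in the theorem of Lin, Yao and Cao.

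\end{document}
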